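# A Short Proof of the Large Dimensional Asymptotics of Least Squares Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Couillet studied the kernel least squares support vector machine (LS-SVM) on a two-class Gaussian mixture whose dimension $p$ and sample size $n$ grow proportionally. They showed that its decision function has an explicit expansion to order $1/n$ and is asymptotically normal. This article proves both results without random matrix theory. A deterministic inequality replaces LS-SVM by a weighted average of kernel values, and one scalar Taylor expansion evaluates that average, with an almost sure error $o(n^{-3/2+\epsilon})$. We also clarify the point at which the kernel must be expanded for the convergence to be almost sure.

## I. Introduction

LS-SVM [2] is a kernel classifier trained by solving a linear system. Its output is explicit, but it involves the inverse of a matrix whose entries are dependent, nonlinear functions of the data. Liao and Couillet [1] determined its behavior for Gaussian mixtures with $p$ comparable to $n$. Their main theorem expands the decision function into a constant, a noise term and a class-dependent term. A Gaussian approximation and the classification error follow from this expansion.

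The proof in [1] starts from an operator norm approximation of the kernel matrix, due to Couillet and Benaych-Georges [4] after El Karoui [3]. It inserts this approximation, which has some twenty terms, into a second-order expansion of a matrix inverse. The bias, the dual vector and the test kernel vector are then expanded separately, and most terms cancel when they are recombined. This approach is also presented in the monograph [5], and the multi-task analysis [6] refers back to [1] for its Gaussian central limit theorem. We know of no simpler proof in the literature.

Our proof makes the cancellations before expanding anything. It has two steps.

1. After the bias is eliminated exactly, the dual vector can be replaced by a multiple of the centered label vector. This step is deterministic, and a Frobenius norm bound suffices to apply it.
2. What remains is an average of kernel values with weights summing to zero. Such an average removes every term that does not depend on the summation index. One short calculation evaluates it at the test point and at all training points.

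Several ingredients have precedents. Eliminating the bias by centering is standard, and Elkhalil et al. [7] combine it with random matrix tools to study kernel regression. That strongly regularized classifiers reduce to a kernel mean is also known; see [8] and its references. The leading term of the dual vector already appears in [1]. Expanding kernel entries around the typical distance comes from [3], [4]. Yan and Zhang [9] apply it directly to scalar two-sample statistics, replacing the quadratic term by its mean. Our contribution is to combine these ideas into a proof that needs neither the matrix approximation nor the expansion of the inverse.

Section II recalls the classifier. Section III states the results and proves the deterministic step. Section IV discusses the hypotheses, and Section V concludes. The probabilistic arguments are in Appendices A and B. No result of [1] or [3]–[9] is used in the proofs.

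*Notations:* $\mathbf 1$ is the all-ones vector of $\mathbb R^n$, and $P=I_n-\mathbf 1\mathbf 1^{\mathsf T}/n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A bar over an indexed quantity denotes its training average, $\bar v=\frac1n\sum_{i=1}^n v_i$. The letter $L$ denotes a constant independent of $n$ that may change from line to line.

## II. Problem statement

Consider training vectors $x_1,\dots,x_n\in\mathbb R^p$, with labels $y_i=-1$ in class $\mathcal C_1$ and $y_i=1$ in class $\mathcal C_2$. Fix $\gamma>0$ and a kernel function $f:\mathbb R^+\to\mathbb R^+$, and set
$$K=\{f(\|x_i-x_j\|^2/p)\}_{i,j=1}^n,\qquad k(x)=\{f(\|x-x_j\|^2/p)\}_{j=1}^n,\qquad S=K+\frac n\gamma I_n .$$
The LS-SVM decision function is
$$g(x)=\alpha^{\mathsf T}k(x)+b,\qquad \alpha=S^{-1}(y-b\mathbf 1),\qquad b=\frac{\mathbf 1^{\mathsf T}S^{-1}y}{\mathbf 1^{\mathsf T}S^{-1}\mathbf 1}. \tag{1}$$
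A new vector $x$ is classified by comparing $g(x)$ with a threshold.

We do not require $K$ to be positive semidefinite. The proof shows that, almost surely, $S$ is positive definite for all large $n$. Where (1) is undefined, $g$ may be given any value.

## III. Main results

### A. Model and assumptions

The training vectors and the test vector $x$ are independent, and $n_a$ training vectors belong to $\mathcal C_a$. A vector of class $\mathcal C_a$ has law $\mathcal N(\mu_a,C_a)$. Put
$$c_a=\frac{n_a}n,\quad \Delta\mu=\mu_2-\mu_1,\quad \Delta C=C_2-C_1,\quad C^\circ=c_1C_1+c_2C_2,\quad \tau_n=\frac2p\operatorname{tr}C^\circ .$$
The assumptions are those of [1].

**Assumption 1 (Growth Rate).** As $n\to\infty$, the ratios $p/n$, $c_1$ and $c_2$ have finite positive limits, and $\tau_n\to\tau>0$. Moreover, $\|\Delta\mu\|=O(1)$, $\|C_a\|=O(1)$ and $\operatorname{tr}\Delta C=O(\sqrt p)$.

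**Assumption 2 (Kernel Function).** The first three derivatives of $f$ exist near $\tau$.

Almost sure statements hold for every joint law of the experiments corresponding to different $n$.

### B. Asymptotic behavior of the decision function $g(x)$

For $x_i\in\mathcal C_a$, let $\omega_i=(x_i-\mu_a)/\sqrt p$ and $\psi_i=\|\omega_i\|^2-\mathbb E\|\omega_i\|^2$. Define $\omega_x$ and $\psi_x$ in the same way, and let $\Omega=[\omega_1,\dots,\omega_n]$. For an evaluation point $\sigma\in\{\tau_n,\tau\}$, set
$$\hat g_\sigma(x)=\begin{cases}c_2-c_1+\gamma(\mathfrak P-2c_1c_2^2\,\mathfrak D),&x\in\mathcal C_1,\\ c_2-c_1+\gamma(\mathfrak P+2c_1^2c_2\,\mathfrak D),&x\in\mathcal C_2,\end{cases} \tag{2}$$
where
$$\mathfrak P=-\frac{2f'(\sigma)}n\,y^{\mathsf T}P\Omega^{\mathsf T}\omega_x-\frac{4c_1c_2f'(\sigma)}{\sqrt p}\,\Delta\mu^{\mathsf T}\omega_x+2c_1c_2f''(\sigma)\,\psi_x\frac{\operatorname{tr}\Delta C}p, \tag{3}$$
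$$\mathfrak D=-\frac{2f'(\sigma)}p\|\Delta\mu\|^2+\frac{f''(\sigma)}{p^2}(\operatorname{tr}\Delta C)^2+\frac{2f''(\sigma)}{p^2}\operatorname{tr}\big((\Delta C)^2\big). \tag{4}$$

**Theorem 1 (Asymptotic Approximation).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\tau_n=\tau$ for all $n$, or if $f'''$ is bounded near $\tau$, then for every $\epsilon>0$,*
$$n^{3/2-\epsilon}\big(g(x)-\hat g_{\tau_n}(x)\big)\to0\quad\text{almost surely.}$$

*(b) With neither of these hypotheses, $n(g(x)-\hat g_\tau(x))\to0$ in probability. This convergence is almost sure whenever $(\tau_n-\tau)\sqrt{\log n}\to0$.*

**Remark 1 (The Evaluation Point).** Theorem 1 of [1] asserts that $n(g-\hat g)\to0$ almost surely, and it does not distinguish $\tau_n$ from $\tau$. In that paper $\tau$ is defined as the limit, whereas the introduction and the expansions in the proof evaluate the kernel at $\tau_n$. Part (a) gives the theorem under the latter reading, with a rate. Its hypotheses serve only to make the cubic Taylor remainder uniform, as the expansions in [1] also require. Part (b) treats the literal reading. There the almost sure assertion is false without a condition on $\tau_n-\tau$, and Proposition 1 below shows that the scale $1/\sqrt{\log n}$ is sharp.

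**Theorem 2 (Gaussian Approximation).** *Suppose that Assumptions 1 and 2 hold and that $x\in\mathcal C_a$. With $\mathfrak D$ evaluated at $\tau$, define*
$$\mathrm E_1=c_2-c_1-2c_1c_2^2\gamma\mathfrak D,\qquad \mathrm E_2=c_2-c_1+2c_1^2c_2\gamma\mathfrak D,\qquad \mathrm{Var}_a=8\gamma^2c_1^2c_2^2(\mathcal V_1^a+\mathcal V_2^a+\mathcal V_3^a),$$
*where*
$$\mathcal V_1^a=\frac{f''(\tau)^2}{p^4}(\operatorname{tr}\Delta C)^2\operatorname{tr}C_a^2,\qquad \mathcal V_2^a=\frac{2f'(\tau)^2}{p^2}\Delta\mu^{\mathsf T}C_a\Delta\mu,$$
$$\mathcal V_3^a=\frac{2f'(\tau)^2}{np^2}\Big(\frac{\operatorname{tr}C_1C_a}{c_1}+\frac{\operatorname{tr}C_2C_a}{c_2}\Big).$$
*Then $g(x)$ can be coupled with $G_a\sim\mathcal N(\mathrm E_a,\mathrm{Var}_a)$ so that $n(g(x)-G_a)\to0$ in probability.*

Both theorems rest on the following deterministic lemma. Let $u=Py$ be the centered label vector, with entries $-2c_2$ on $\mathcal C_1$ and $2c_1$ on $\mathcal C_2$. Define the weighted kernel averages
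$$F_0=\frac1n u^{\mathsf T}k(x),\qquad F=(F_1,\dots,F_n)^{\mathsf T}=\frac1nKu,$$
and let $h=k(x)-K\mathbf 1/n$.

**Lemma 1 (Reduction to a Kernel Mean).** *Suppose that $K=k_0\mathbf 1\mathbf 1^{\mathsf T}+B$, with $k_0\ge0$ and $\|B\|\le n/(2\gamma)$. Then $S$ is positive definite and*
$$\big|g(x)-(c_2-c_1)-\gamma(F_0-\bar F)\big|\le\frac{2\gamma^2}n\,\|h\|\,\|PF\|. \tag{5}$$

*Proof.* The hypothesis gives $S\succeq\frac n{2\gamma}I_n$. By (1),
$$\mathbf 1^{\mathsf T}\alpha=0,\qquad K\alpha+\frac n\gamma\alpha=y-b\mathbf 1.$$
Averaging the coordinates of the second equation gives $b=c_2-c_1-\mathbf 1^{\mathsf T}K\alpha/n$, so that $g(x)=c_2-c_1+h^{\mathsf T}\alpha$. Multiplying the same equation by $P$ gives $\alpha=\frac\gamma n(u-PK\alpha)$.

The vector $d=\alpha-\frac\gamma nu$ is orthogonal to $\mathbf 1$. Hence $Kd=Bd$, and
$$d=-\frac{\gamma^2}nPF-\frac\gamma nPBd .$$
The last term has norm at most $\|d\|/2$, so $\|d\|\le2\gamma^2\|PF\|/n$. Since $h^{\mathsf T}\alpha=\gamma(F_0-\bar F)+h^{\mathsf T}d$, the claim follows. ∎

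## IV. Special cases and further discussions

### A. Slow convergence of $\tau_n$

The condition $\tau_n-\tau=o(1/\sqrt{\log n})$ in Theorem 1(b) cannot be relaxed to $O(1/\sqrt{\log n})$, even for the Gaussian kernel.

**Proposition 1.** *Take $p=n$, $n_1=\lfloor n/2\rfloor$, $\gamma=1$ and $f(s)=e^{-s}$. Let $\mu_1=\mu_2=0$ and $C_1=C_2=\frac{\tau_n}2I_p$, where $\tau_n=1+1/\sqrt{\log n}$. If the experiments for different $n$ are independent, then almost surely*
$$\limsup_{n\to\infty}\,n|g(x)-\hat g_\tau(x)|=\sqrt2/e .$$

*Proof.* Assumptions 1 and 2 hold with $\tau=1$. By Theorem 1(a), we may replace $g$ with $\hat g_{\tau_n}$. By (2)–(4),
$$n(\hat g_{\tau_n}-\hat g_\tau)=2(e^{-\tau_n}-e^{-1})\,(\Omega u)^{\mathsf T}\omega_x .$$
Conditioning on $\Omega$ shows that $(\Omega u)^{\mathsf T}\omega_x=\|\Omega u\|\sqrt{\tau_n/(2n)}\,N_n$, where the $N_n$ are independent standard normal variables. Since $\Omega u\sim\mathcal N(0,2c_1c_2\tau_nI_n)$, chi-square concentration gives $\|\Omega u\|^2/n\to1/2$ almost surely. Therefore
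$$n|\hat g_{\tau_n}-\hat g_\tau|=(e^{-1}+o(1))\,|N_n|/\sqrt{\log n}.$$
Finally, $\limsup|N_n|/\sqrt{\log n}=\sqrt2$ by the Borel–Cantelli lemmas. ∎

### B. A growing penalty factor

The analysis in [1] keeps $\gamma$ of order one. Here $\gamma$ enters only through Lemma 1, so the proof gives more.

**Remark 2 (Range of $\gamma$).** In the setting of Theorem 1(a), let $0<\gamma\le n^{1/2-\epsilon}$ depend on $n$. In the notation of Appendix A, $\|B\|_F=O(\sqrt n)$, so the hypothesis of Lemma 1 still fails with summable probability. The error in (13) becomes $O((\gamma+\gamma^2)n^{-3/2})$. Thus $\frac n\gamma(g-\hat g_{\tau_n})\to0$ almost surely throughout this range.

## V. Concluding remarks

In the regime of [1], LS-SVM agrees to order $1/n$ with a centered kernel mean classifier. The linear Taylor term of the kernel accounts for the difference in means and for the training noise. The quadratic term accounts for the difference in covariances. No spectral information is needed, because the ridge $n/\gamma$ dominates even the Frobenius norm of the nonconstant part of $K$. This fails when $\gamma$ is of order $n$, where random matrix methods such as those of [7] are the natural tool.

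## Appendix A. Proof of Theorem 1

### A. Preliminaries

For a random scalar or vector $X$, write $X=O(\nu_n)$ if $(\mathbb E\|X\|^q)^{1/q}\le L_q\nu_n$ for every $q\ge2$ and all large $n$, uniformly in the sample indices. Such bounds add and multiply, by the inequalities of Minkowski and Hölder. If polynomially many variables are $O(\nu_n)$, then for each $\epsilon>0$, almost surely, they are all at most $n^\epsilon\nu_n$ in norm for large $n$. This follows from Markov's inequality and Borel–Cantelli.

The Marcinkiewicz–Zygmund inequality [10, §10.3] states that $\mathbb E|\sum_kX_k|^q\le L_q\,\mathbb E(\sum_kX_k^2)^{q/2}$ for independent centered variables and $q\ge2$. It gives the following rule.

**(M)** A sum of at most $Ln$ variables that are $O(\nu_n)$, and are independent and centered (possibly after conditioning), is $O(\sqrt n\,\nu_n)$.

Let $\omega\sim\mathcal N(0,\Sigma/p)$ with $\|\Sigma\|\le L$. If $A$ is deterministic and symmetric with $\|A\|\le L$, and $v=O(\nu_n)$ is independent of $\omega$, then
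$$\omega^{\mathsf T}A\omega=\tfrac1p\operatorname{tr}(A\Sigma)+O(n^{-1/2}),\qquad v^{\mathsf T}\omega=O(\nu_nn^{-1/2}). \tag{6}$$
For the first bound, diagonalize $\Sigma^{1/2}A\Sigma^{1/2}$ and apply (M). For the second, condition on $v$.

Give the test vector the index $0$. Let $u_0$ be $-2c_2$ or $2c_1$ according to its class, and write $K_{0j}=k(x)_j$. Introduce the weighted average over $j$,
$$\langle v_j\rangle=\frac1n\sum_{j=1}^nu_jv_j,\qquad\text{so that}\qquad \langle1\rangle=0,\quad\langle u_j\rangle=4c_1c_2,\quad F_i=\langle K_{ij}\rangle\quad(0\le i\le n).$$

Translating all the data changes neither $g$ nor $\hat g_\sigma$, so we assume $c_1\mu_1+c_2\mu_2=0$. Both classes are then described by the same formulas:
$$z_i:=\frac{x_i}{\sqrt p}=\omega_i+\frac{u_i\Delta\mu}{2\sqrt p},\qquad \omega_i\sim\mathcal N(0,\Sigma_i/p),\qquad \Sigma_i=C^\circ+\frac{u_i}2\Delta C .$$
The weighted mean of the data is
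$$m:=\langle z_j\rangle=\frac{2c_1c_2}{\sqrt p}\Delta\mu+\frac w{\sqrt n}=O(n^{-1/2}),\qquad w:=\frac{\Omega u}{\sqrt n}\sim\mathcal N\Big(0,\frac{4c_1^2c_2^2}p\Big(\frac{C_1}{c_1}+\frac{C_2}{c_2}\Big)\Big). \tag{7}$$

Put $t=\operatorname{tr}\Delta C/p$ and $s_i=\|\omega_i\|^2-\tau_n/2=\psi_i+u_it/2$. Both are $O(n^{-1/2})$. Let $\delta_{ij}=\|z_i-z_j\|^2-\tau_n$. For $i\ne j$, (6) gives
$$\delta_{ij}=e_{ij}+O(n^{-1}),\qquad e_{ij}:=s_i+s_j-2\omega_i^{\mathsf T}\omega_j=O(n^{-1/2}). \tag{8}$$
Hence, almost surely, the event $\mathcal A_n=\{\max_{i\ne j}|\delta_{ij}|\le n^{-1/3}\}$ holds for all large $n$. Bounds on quantities involving $f$ at random arguments are understood after multiplication by the indicator of $\mathcal A_n$.

### B. Expansion of the kernel averages

Abbreviate $f'=f'(\tau_n)$ and $f''=f''(\tau_n)$, and evaluate $\mathfrak D$ at $\tau_n$. Note that $\mathfrak D=O(n^{-1})$. Define
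$$\mathfrak P_i=-2f'\,m^{\mathsf T}\omega_i+2c_1c_2f''\,t\,\psi_i,\qquad\text{so that}\qquad \hat g_{\tau_n}(x)=c_2-c_1+\gamma(\mathfrak P_0+c_1c_2u_0\mathfrak D).$$
Denote the Taylor remainder and its weighted average by
$$r(\delta)=f(\tau_n+\delta)-f(\tau_n)-f'\delta-\tfrac12f''\delta^2,\qquad R_i=\langle r(\delta_{ij})1_{j\ne i}\rangle .$$
The second derivative of $f$ is bounded near $\tau$, so $R_i=O(n^{-1})$. Finally, let $\beta=f(0)-f(\tau_n)+\tau_nf'$, which is bounded.

**Lemma 2 (Kernel Averages).** *There is a random variable $\kappa$, the same for all $0\le i\le n$, such that*
$$F_i=\kappa+\mathfrak P_i+u_i\Big(c_1c_2\mathfrak D+\frac\beta n1_{i\ge1}\Big)+R_i+O(n^{-3/2}). \tag{9}$$
*Moreover,*
$$\mathfrak P_i=O(n^{-1}),\qquad \bar{\mathfrak P}=O(n^{-3/2}). \tag{10}$$

*Proof.* Since $\langle1\rangle=0$ and $\delta_{ii}=-\tau_n$, we have exactly
$$F_i=f'\langle\delta_{ij}\rangle+\tfrac12f''\langle\delta_{ij}^21_{j\ne i}\rangle+\frac{\beta u_i}n1_{i\ge1}+R_i. \tag{11}$$
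Write $\simeq$ for equality up to a term common to all $i$ and an error $O(n^{-3/2})$.

*Linear term.* Expanding the squared distance and using (6) and (7),
$$\langle\delta_{ij}\rangle=\langle\|z_j\|^2\rangle-2m^{\mathsf T}z_i\simeq-2m^{\mathsf T}\omega_i-2c_1c_2u_i\frac{\|\Delta\mu\|^2}p .$$

*Quadratic term.* By (8), $\delta_{ij}^2=e_{ij}^2+O(n^{-3/2})$ and $e_{ij}^2=O(n^{-1})$ for $j\neq i$. Given $\omega_i$, the variables $e_{ij}^2$ with $j\ne i$ are independent. Since $\mathbb Es_j=u_jt/2$ and odd functions of $\omega_j$ have mean zero, their conditional means are
$$\rho_{ij}=s_i^2+t\,s_iu_j+\mathbb Es_j^2+\frac4p\,\omega_i^{\mathsf T}\Sigma_j\omega_i. \tag{12}$$
By (M), replacing $e_{ij}^2$ with $\rho_{ij}$ in the average costs $O(n^{-3/2})$. Including the term $j=i$, defined by (12), costs $O(n^{-2})$. As $\langle\Sigma_j\rangle=2c_1c_2\Delta C$, we obtain
$$\begin{aligned}\langle\delta_{ij}^21_{j\ne i}\rangle\simeq\langle\rho_{ij}\rangle&\simeq4c_1c_2\,t\,s_i+\frac{8c_1c_2}p\,\omega_i^{\mathsf T}\Delta C\,\omega_i\\&\simeq4c_1c_2\,t\,\psi_i+2c_1c_2u_i\Big(t^2+\frac2{p^2}\operatorname{tr}\big((\Delta C)^2\big)\Big).\end{aligned}$$
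The last step uses (6) and $\Sigma_i=C^\circ+u_i\Delta C/2$. Substituting the linear and quadratic terms into (11) proves (9).

*Size of the noise.* The vector $m$ is independent of $\omega_0$, and $m-u_i\omega_i/n$ is independent of $\omega_i$ for $i\ge1$. So (6) gives $m^{\mathsf T}\omega_i=O(n^{-1})$, and hence $\mathfrak P_i=O(n^{-1})$.

For the average, (M) gives $t\bar\psi=O(n^{-3/2})$. Put $w'=\sqrt n\,\bar\omega\sim\mathcal N(0,C^\circ/p)$. Applying (6) to $\|w+w'\|^2$ and $\|w-w'\|^2$ and subtracting,
$$w^{\mathsf T}w'=\mathbb E[w^{\mathsf T}w']+O(n^{-1/2})=2c_1c_2t+O(n^{-1/2})=O(n^{-1/2}).$$
Therefore $m^{\mathsf T}\bar\omega=2c_1c_2\,\Delta\mu^{\mathsf T}w'/\sqrt{np}+w^{\mathsf T}w'/n=O(n^{-3/2})$, which proves (10). ∎

### C. Proof of part (a)

On $\mathcal A_n$ we have $|K_{ij}-f(\tau_n)|\le L|\delta_{ij}|$ for $i\ne j$, while $K_{ii}=f(0)$. Thus $B=K-f(\tau_n)\mathbf 1\mathbf 1^{\mathsf T}$ satisfies $\|B\|\le\|B\|_F\le Ln^{2/3}$, and Lemma 1 applies for large $n$.

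The same entrywise bounds show that each coordinate of $h$ is $O(n^{-1/2})$, so $\|h\|=O(1)$. By Lemma 2, $F_i-\kappa=O(n^{-1})$, so $\|PF\|\le\|F-\kappa\mathbf 1\|=O(n^{-1/2})$. The right side of (5) is therefore $O(n^{-3/2})$.

Average (9) over the training indices. Since $\bar u=0$, (10) gives $\bar F=\kappa+\bar R+O(n^{-3/2})$. Subtracting this from (9) at $i=0$ and using (5),
$$g(x)-\hat g_{\tau_n}(x)=\gamma(R_0-\bar R)+O(n^{-3/2}). \tag{13}$$
So far, only Assumptions 1 and 2 have been used.

Under either hypothesis of (a), Taylor's theorem gives $|r(\delta)|\le L|\delta|^3$ for $|\delta|\le n^{-1/3}$ and large $n$. Use the Peano remainder when $\tau_n=\tau$, and the Lagrange remainder when $f'''$ is bounded. Hence $R_i=O(n^{-3/2})$, and (13) proves (a). ∎

### D. Proof of part (b)

By Assumption 2, $|f'(s)-f'(\tau)|+|f''(s)-f''(\tau)|\le L|s-\tau|$ for $s$ near $\tau$. Put $\eta_n=|\tau_n-\tau|+n^{-1/3}$. For large $n$, it follows that $|r''|\le L\eta_n$ on $[-n^{-1/3},n^{-1/3}]$, and that
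$$|\hat g_{\tau_n}(x)-\hat g_\tau(x)|\le L\eta_n\big(|m^{\mathsf T}\omega_0|+|t\psi_0|+n^{-1}\big). \tag{14}$$
Both $R_i$ and the right side of (14) are thus $O(\eta_n/n)$. Since $\eta_n\to0$, (13) gives convergence in probability.

For almost sure convergence, put $v_i^2=\frac1n\sum_{j=1}^n(\delta_{ij}-s_i)^21_{j\ne i}$. We claim that almost surely, for large $n$ and all $0\le i\le n$,
$$|s_i|\le L\sqrt{\frac{\log n}n},\qquad |m^{\mathsf T}\omega_0|\le\frac{L\sqrt{\log n}}n,\qquad v_i^2\le\frac Ln. \tag{15}$$

- For independent standard normal variables $\zeta_k$, weights $\lambda_k\ge0$ and $\theta>0$, the chi-square bound [11, Lemma 1] gives
$$\mathbb P\Big(\Big|\sum_k\lambda_k(\zeta_k^2-1)\Big|>2\|\lambda\|\sqrt\theta+2\theta\max_k\lambda_k\Big)\le2e^{-\theta}.$$
Apply it to each $\psi_i$ with $\theta=3\log n$. A union bound and Borel–Cantelli give the first claim.
- By (6) and (7), $\|m\|\le Ln^{-1/2}$ eventually. The Gaussian tail bound for $m^{\mathsf T}\omega_0$ given $m$ yields the second claim.
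- By (8), $\delta_{ij}-s_i=s_j-2\omega_i^{\mathsf T}\omega_j+O(n^{-1})$. Given $\omega_i$, the second moment of $s_j-2\omega_i^{\mathsf T}\omega_j$ is at most $L(1+\|\omega_i\|^2)/n$. So (M) and (6) give $v_i^2\le L/n+O(n^{-3/2})$, which yields the third claim.

Since $r(0)=r'(0)=0$, for $|\delta|,|s|\le n^{-1/3}$ we have
$$|r(s)|\le L\eta_ns^2,\qquad |r(\delta)-r(s)|\le L\eta_n\big(|s|+|\delta-s|\big)|\delta-s|.$$
Because $\langle1\rangle=0$, replacing $r(\delta_{ij})$ with $r(\delta_{ij})-r(s_i)$ changes $R_i$ by at most $2|r(s_i)|/n$. By Cauchy–Schwarz and (15),
$$|R_i|\le L\eta_n\big(|s_i|v_i+v_i^2+s_i^2/n\big)\le L\eta_n\sqrt{\log n}/n .$$
By (15), the right side of (14) obeys the same bound. Hence (13) gives, almost surely,
$$n|g(x)-\hat g_\tau(x)|\le L\eta_n\sqrt{\log n}+o(1).$$
This tends to zero when $(\tau_n-\tau)\sqrt{\log n}\to0$. ∎

## Appendix B. Proof of Theorem 2

Evaluate all derivatives at $\tau$. By Theorem 1(b), $n(g(x)-\mathrm E_a)-\gamma n\mathfrak P\to0$ in probability.

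As in [1], condition on the training data and diagonalize $C_a$. This gives
$$\gamma n\mathfrak P=\sum_{k=1}^p\big(\ell_k\zeta_k+\lambda_k(\zeta_k^2-1)\big).$$
Here the $\zeta_k$ are independent standard normal variables, independent of the training data, and the $\ell_k$ are functions of $m$. The $\lambda_k$ are the eigenvalues of $2\gamma c_1c_2f''(\tau)\,t\,\frac npC_a$, so $\max_k|\lambda_k|\le Ln^{-1/2}$. The conditional variance is
$$V=\sum_k(\ell_k^2+2\lambda_k^2)=\gamma^2n^2\Big(\frac{4f'(\tau)^2}p\,m^{\mathsf T}C_am+8c_1^2c_2^2\mathcal V_1^a\Big).$$
By (6) and (7),
$$m^{\mathsf T}C_am=4c_1^2c_2^2\Big[\frac{\Delta\mu^{\mathsf T}C_a\Delta\mu}p+\frac1{np}\Big(\frac{\operatorname{tr}C_1C_a}{c_1}+\frac{\operatorname{tr}C_2C_a}{c_2}\Big)\Big]+O(n^{-3/2}).$$
Thus $V=n^2\mathrm{Var}_a+O(n^{-1/2})$. The sequence $n^2\mathrm{Var}_a$ is bounded by Assumption 1.

For fixed real $\theta$, a Gaussian integral gives
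$$\mathbb E\,e^{\mathrm i\theta(\ell\zeta+\lambda(\zeta^2-1))}=\exp\Big(-\mathrm i\theta\lambda-\frac12\log(1-2\mathrm i\theta\lambda)-\frac{\theta^2\ell^2}{2(1-2\mathrm i\theta\lambda)}\Big).$$
For small $\lambda$, the exponent differs from $-\frac{\theta^2}2(\ell^2+2\lambda^2)$ by at most $L_\theta|\lambda|(\ell^2+2\lambda^2)$. Taking the product over $k$,
$$\mathbb E\big[e^{\mathrm i\theta\gamma n\mathfrak P}\,\big|\,\Omega\big]=\exp\big(-\tfrac12\theta^2V+\varepsilon_n\big),\qquad|\varepsilon_n|\le L_\theta Vn^{-1/2}.$$
The left side has modulus at most one, so bounded convergence yields
$$\mathbb E\,e^{\mathrm i\theta n(g(x)-\mathrm E_a)}-e^{-\theta^2n^2\mathrm{Var}_a/2}\to0 .$$

Couple $g(x)$ and $G_a$ by applying their quantile functions to one uniform variable. Every subsequence has a further subsequence along which $n^2\mathrm{Var}_a$ converges to some $v\ge0$. Along it, both $n(g(x)-\mathrm E_a)$ and $n(G_a-\mathrm E_a)$ converge in law to $\mathcal N(0,v)$, by Lévy's continuity theorem. Their quantile functions therefore converge to the same limit on $(0,1)$. It follows that $n(g(x)-G_a)\to0$ in probability along the whole sequence. ∎
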